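\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sig}{\Sigma_2^{\mathrm{P}}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\Inf}{\mathit{inf}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\cocode}{\mathsf{cocode}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}

\title{A Complexity Dichotomy for Disruption in Coverage Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a coverage game, a coverer sends several agents against a single strategy of a disruptor, and wants each of her objectives to be satisfied by some agent. Kupferman and Shenwald proved that if the objectives are all B\"uchi or all co-B\"uchi, then deciding whether the coverer wins is PSPACE-complete, and deciding whether the disruptor wins is $\sig$-complete.

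We determine the complexity of the disruption problem for every type of objectives that is obtained by applying the members of a fixed set of non-constant Boolean functions to B\"uchi conditions. The problem is $\sig$-complete if the functions are all increasing or all decreasing. In every other case it is NEXPTIME-complete, already for two agents. We obtain NEXPTIME-completeness for parity, Rabin, Streett, and colored Muller objectives, and also for reachability and safety objectives.

For games that mix B\"uchi and co-B\"uchi objectives, we locate the jump exactly. With a bounded number of co-B\"uchi objectives, disruption stays in $\sig$. With arbitrarily many of them, a single B\"uchi objective makes it EXPTIME-complete for two agents and NEXPTIME-complete for three, and two B\"uchi objectives make it NEXPTIME-complete for two agents. With $m$ B\"uchi or co-B\"uchi objectives, disruption can be decided in time $2^{O(2^m/\sqrt m)}$ times a polynomial, and the exponent is optimal under the Exponential Time Hypothesis.
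\end{abstract}

\section*{Introduction}

\emph{Reactive synthesis} asks for a system that meets its specification however its environment behaves \cite{PR89}. The question is commonly phrased as a game in which two players move a token along a graph, and the specification becomes an objective on the resulting infinite path. A specification usually lists many requirements. This has led to the study of games in which one path has to satisfy a conjunction of objectives, such as generalized parity \cite{CHP07} and generalized reachability games \cite{FH10}.

In the \emph{coverage games} of Kupferman and Shenwald \cite{KS26}, the requirements are shared among several paths. One player, Coverer, has $k$ agents and a set $\beta$ of objectives. Each agent moves its own token, and all the agents face the same strategy of the other player, Disruptor. The \emph{coverage problem} asks whether Coverer can guarantee that each objective is satisfied by some agent. The \emph{disruption problem} asks whether Disruptor can guarantee that some objective is satisfied by no agent. The games are not determined, so the two problems are not complements of each other.

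The main result of \cite{KS26} concerns games whose objectives are all B\"uchi or all co-B\"uchi. For these, coverage is PSPACE-complete and disruption is $\sig$-complete. A footnote there extends the PSPACE algorithm for coverage to all prefix-independent objectives whose conjunctions can be solved in PSPACE. The two algorithms for disruption are specific to the two objective types, and richer objectives and mixtures of types are left for future work. We know of no later work on these questions.

We find exactly how far the $\sig$ bound extends, and what the complexity is beyond that point. Fix a nonempty set $\Gamma$ of non-constant Boolean functions, and allow every objective that applies a function of $\Gamma$ to statements of the form ``the set $\alpha$ is visited infinitely often''. B\"uchi objectives correspond to the identity function, and co-B\"uchi objectives to negation. Our main result, Theorem~\ref{dichotomy}, is a dichotomy. \emph{If the functions in $\Gamma$ are all increasing or all decreasing, then disruption is $\sig$-complete. Otherwise it is NEXPTIME-complete, already for two agents.} We also prove NEXPTIME-completeness for reachability and safety objectives. Table~\ref{tab types} shows the picture for the classical prefix-independent objectives.

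\begin{table}[htb]
\centering
\begin{tabular}{l cc cc}
\toprule
& \multicolumn{2}{c}{Coverage} & \multicolumn{2}{c}{Disruption}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
& $k$ in the input & fixed $k\geq2$ & $k$ in the input & fixed $k\geq2$\\
\midrule
B\"uchi & PSPACE & NP & $\sig$ & NP\\
co-B\"uchi & PSPACE & NP & $\sig$ & $\sig$\\
\midrule
B\"uchi and co-B\"uchi & PSPACE & NP & NEXPTIME & NEXPTIME\\
parity, Streett & PSPACE & $\sig$ & NEXPTIME & NEXPTIME\\
Rabin, Muller & PSPACE & PSPACE & NEXPTIME & NEXPTIME\\
\bottomrule
\end{tabular}
\caption{Each problem is complete for the class shown. The first two rows and the first column follow from \cite{KS26}. The other entries are Theorems~\ref{coverage} and~\ref{dichotomy}.}
\label{tab types}
\end{table}

Thus, once the two types are mixed, disruption becomes the harder of the two problems. For two agents with B\"uchi and co-B\"uchi objectives, coverage is in NP and disruption is NEXPTIME-complete. By the nondeterministic time hierarchy theorem, this gap is unconditional.

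We then ask how much mixing is needed. The answer, given in Table~\ref{tab mix}, is not symmetric. Adding a fixed number of co-B\"uchi objectives to a B\"uchi game does not change the complexity, whereas adding one B\"uchi objective to a co-B\"uchi game makes the problem at least EXPTIME-hard. Finally, \cite{KS26} shows that disruption is in PTIME for a fixed number $m$ of B\"uchi objectives, or of co-B\"uchi objectives. We show that under the Exponential Time Hypothesis (ETH), the optimal dependence on $m$ is $2^{\Theta(2^m/\sqrt m)}$, for each of the two types and for their mixture (Theorem~\ref{eth}).

\begin{table}[htb]
\centering
\begin{tabular}{cc ccc}
\toprule
\# B\"uchi & \# co-B\"uchi & $k=2$ & fixed $k\geq3$ & $k$ in the input\\
\midrule
any & at most $q$, for fixed $q\geq0$ & NP & NP & $\sig$\\
$0$ & any & $\sig$ & $\sig$ & $\sig$\\
at most $1$ & any & EXPTIME & NEXPTIME & NEXPTIME\\
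at most $2$, or any & any & NEXPTIME & NEXPTIME & NEXPTIME\\
\bottomrule
\end{tabular}
\caption{Disruption with B\"uchi and co-B\"uchi objectives (Theorem~\ref{mixed}). Each problem is complete for the class shown. The case $q=0$ and the second row are from \cite{KS26}.}
\label{tab mix}
\end{table}

The closest result for another model is that on \emph{Stackelberg-Pareto synthesis}, by Bruy\`ere, Fievet, Raskin, and Tamines \cite{BFRT22}. There too, a strategy is judged by the collection of the payoffs of all its plays, and the problem is NP-complete for B\"uchi objectives and NEXPTIME-complete for reachability and parity objectives, among others. The condition is different: it refers to the Pareto-optimal plays, and not to what $k$ plays achieve together. As in their reductions, we encode exponentially many addresses by pairs of complementary objectives.

The main difficulty in our lower bounds is to make Disruptor commit to an exponentially large table, although the objectives ignore every finite prefix of a play. We let an agent repeat a query forever, and make Disruptor visit a B\"uchi set whenever she changes her answer. A second agent can exploit infinitely many changes only if the query itself stops changing. Among the upper bounds, the main new argument is for two agents and one B\"uchi objective, where a least fixed point replaces the guess of an exponentially large family of sets.

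\section{Preliminaries}

\subsection{Two-player games}

We write $[n]=\set{1,\ldots,n}$. A \emph{game graph} $G=\tuple{V_1,V_2,v_0,E}$ is a finite directed graph on the disjoint union $V=V_1\cup V_2$, with an initial vertex $v_0$, in which every vertex has a successor. A \emph{sink} is a vertex whose only successor is itself. A \emph{play} is an infinite path, starting at $v_0$ unless stated otherwise, and $\Inf(\rho)$ is the set of vertices that occur infinitely often in the play $\rho$. A \emph{strategy} for Player~$i$ chooses a successor for every finite path that ends in $V_i$, and a play is \emph{consistent} with the strategy if it follows these choices. An \emph{objective} is a set of plays. A player \emph{wins} an objective from $v$ if she has a strategy all of whose consistent plays from $v$ satisfy it. We write $G[U]$ for the subgraph induced by $U$.

For $\alpha\subseteq V$, the \emph{reachability}, \emph{safety}, \emph{B\"uchi}, and \emph{co-B\"uchi} objectives $\alpha$ ask that $\alpha$ be visited at least once, never, infinitely often, and finitely often, respectively. A \emph{Streett} objective is a conjunction of conditions ``if $\alpha$ is visited infinitely often, then so is $\alpha'$'', and a \emph{Rabin} objective is the complement of a Streett objective. A \emph{parity} objective assigns priorities to the vertices and asks that the least priority seen infinitely often be even. A \emph{Muller} objective is given by a coloring of the vertices and a list of the allowed sets of colors seen infinitely often.

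A \emph{limit objective} is given by sets $\alpha_1,\ldots,\alpha_r\subseteq V$ and a circuit for a function $\varphi:\set{0,1}^r\to\set{0,1}$. A set $X\subseteq V$ satisfies it if $\varphi(x_1,\ldots,x_r)=1$, where $x_i=1$ iff $X\cap\alpha_i\neq\emptyset$. A play $\rho$ satisfies it if $\Inf(\rho)$ does. The function, and the objective, are \emph{increasing} if changing an argument from $0$ to $1$ never lowers the value, and \emph{decreasing} if this never raises it. Except for reachability and safety, all the objectives above translate to limit objectives in polynomial time.

We use the following results. Let $\W$ be a family of nonempty subsets of $V$. The \emph{children} of a nonempty set $X$ are the maximal nonempty sets $Y\subsetneq X$ such that exactly one of $X$ and $Y$ is in $\W$. Let $\mu(X)=1$ if $X$ has no children. Otherwise, $\mu(X)$ is the sum of the values of its children if $X\in\W$, and their maximum if $X\notin\W$.

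\begin{description}
\item[(F1)] A player who wins the objective $\Inf(\rho)\in\W$ has a winning strategy with at most $\mu(V)$ memory states \cite{DJW97}.
\item[(F2)] Suppose that each vertex has a subset of $c$ colors, and that a table specifies the winner as a function of the set of colors seen infinitely often. Then the game can be solved in time $c^{O(c)}|V|^{O(1)}$ \cite{CJKLS17}.
\item[(F3)] If Player~1 does not win a Streett objective, then Player~2 wins its complement with a memoryless strategy. Deciding whether Player~1 wins is in co-NP \cite{EJ88,Zie98}.
\item[(F4)] Solving Muller games is PSPACE-complete, and so is solving games whose objective is a Boolean formula over B\"uchi objectives \cite{HD05}.
\end{description}

\subsection{Coverage games}

A \emph{coverage game} (CG) \cite{KS26} is a triple $\tuple{G,k,\beta}$, where $k\geq1$ and $\beta$ is an indexed set of $m\geq1$ objectives. Player~1 is called Coverer and Player~2 is called Disruptor. A strategy for Coverer is a tuple of $k$ strategies for Player~1, one for each agent. Together with one strategy for Disruptor, it yields $k$ plays. They \emph{cover} $\beta$ if each objective is satisfied in at least one of them. A strategy for Coverer is \emph{covering} if $\beta$ is covered against every strategy for Disruptor. A strategy for Disruptor is \emph{disrupting} if $\beta$ is covered against it by no strategy for Coverer. The coverage and disruption problems ask whether such strategies exist.

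Let $\fail(\rho)$ be the set of objectives in $\beta$ that $\rho$ violates. For limit objectives, we define $\fail(X)$ for $X\subseteq V$ in the same way. An agent can produce every play that is consistent with Disruptor's strategy. Hence, \emph{a strategy is disrupting iff every $k$ plays consistent with it, not necessarily distinct, violate a common objective}. If some plays cover $\beta$, then at most $m$ of them do, so in algorithms for disruption we assume $k\leq m$.

A \emph{type} is a nonempty set $\Gamma$ of non-constant Boolean functions. In a \emph{$\Gamma$-CG}, every objective is a limit objective whose function is in $\Gamma$. Algorithms for $\Gamma$-CGs are not required to check that the input has this form. In a \emph{mixed CG}, every objective is a B\"uchi or a co-B\"uchi objective.

Lower bounds transfer from $k$ to $k+1$ agents by \emph{padding}. Add a new initial vertex, owned by Coverer, with edges to $v_0$ and to a new sink. Let the play that enters the sink violate all the old objectives, and add an objective that only this play satisfies. One agent has to go to the sink, so the answers to both problems are preserved. This works for each of the classical objective types above. In a mixed CG, the new objective can be B\"uchi or co-B\"uchi, as we wish.

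\section{Properties of Disrupting Strategies}

A family $\F\subseteq2^\beta$ is \emph{$k$-wise intersecting} if every $k$ of its members, not necessarily distinct, have a common element. It is a \emph{witness} for a CG if it is closed under supersets, it is $k$-wise intersecting, and Disruptor wins the objective $\fail(\rho)\in\F$ from $v_0$. The following restates \cite[Lemma~5.7]{KS26} and holds for arbitrary objectives.

\begin{lem}\label{witness}
Disruptor has a disrupting strategy iff the CG has a witness. If $\F$ is a witness, then every strategy that wins $\fail(\rho)\in\F$ is disrupting.
\end{lem}
\begin{proof}
The second claim holds since $\F$ is $k$-wise intersecting. Conversely, given a disrupting strategy, the supersets of the sets $\fail(\rho)$, for plays $\rho$ consistent with it, form a witness.
\end{proof}

A set $W\subseteq V$ is a \emph{trap} if every vertex in $V_1\cap W$ has all its successors in $W$, and every vertex in $V_2\cap W$ has some successor in $W$. A nonempty set $U\subseteq W$ is \emph{closed in $W$} if every vertex in $V_1\cap U$ has a successor in $U$, and for every vertex in $V_2\cap U$, all its successors in $W$ belong to $U$. So Disruptor can keep the token in $W$, and as long as she does, Coverer can keep it in $U$.

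\begin{lem}\label{trap}
Let $\F$ be a witness for a CG with limit objectives, and let $W$ be the set of vertices from which Disruptor wins $\fail(\rho)\in\F$. Then $W$ is a trap that contains $v_0$. For every $U$ that is closed in $W$, Disruptor wins $\fail(\rho)\in\F$ in $G[U]$ from every vertex.
\end{lem}
\begin{proof}
The objective does not depend on finite prefixes. Hence a play that is consistent with a winning strategy never leaves $W$, and so $W$ is a trap. At a vertex of $V_2\cap U$, a winning strategy moves into $W$, and therefore into $U$. It is thus also a winning strategy in $G[U]$.
\end{proof}

\section{The Complexity of the Coverage Problem}

When $k$ is part of the input, coverage is PSPACE-complete in all the rows of Table~\ref{tab types}, by \cite[Theorems~4.1 and~4.2 and Footnote~2]{KS26} and (F4). In this section we treat a fixed $k$. The upper bounds use the decomposition of \cite[Theorem~3.5]{KS26}, which we prove in the form we need.

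For $j\geq1$ and $\delta\subseteq\beta$, let $\Cov(j,\delta)$ be the set of vertices from which $j$ agents have a covering strategy for $\delta$. Let $\Split(j,\delta)$ be the union of the sets $\Cov(j_1,\delta_1)\cap\Cov(j_2,\delta_2)$ over all $j_1,j_2\geq1$ with $j_1+j_2=j$ and all $\delta_1,\delta_2$ with $\delta_1\cup\delta_2=\delta$.

\begin{lem}\label{split}
For limit objectives, $v\in\Cov(j,\delta)$ iff Player~1 wins from $v$ the objective ``visit $\Split(j,\delta)$, or satisfy all of $\delta$''.
\end{lem}
\begin{proof}
Given a winning strategy, all the agents follow it, and they divide into two groups if they reach $\Split(j,\delta)$.

Conversely, given a covering strategy, Player~1 follows the agents as long as they agree. If they always agree, their common play satisfies all of $\delta$. Suppose they first disagree at a vertex $u$. Their remaining strategies cover $\delta$ from $u$. Let $A_1$ be the agents that choose the same successor as the first agent, and let $A_2$ be the others. Let $\delta_i\subseteq\delta$ be the objectives that $A_i$ covers from $u$ against every strategy. The two groups have no common history after this move, so a strategy against $A_1$ and a strategy against $A_2$ can be combined into one strategy. Hence $\delta_1\cup\delta_2=\delta$, and $u\in\Split(j,\delta)$.
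\end{proof}

\begin{thm}\label{coverage}
For every fixed $k\geq2$, the coverage problem is NP-complete for mixed CGs, $\sig$-complete for parity or Streett CGs, and PSPACE-complete for Rabin or Muller CGs.
\end{thm}
\begin{proof}
We begin with the upper bounds. By Lemma~\ref{split}, we can certify $v\in\Cov(j,\delta)$ by a set $U\subseteq V$ and, for each $u\in U$, two recursive certificates showing that $u\in\Split(j,\delta)$. The recursion has depth less than $k$, so the certificate is polynomial. At each of its nodes, we check that Player~1 wins ``visit $U$, or satisfy all of $\delta$''. After turning the vertices of $U$ into sinks that satisfy all the objectives, this is a game for the conjunction of $\delta$. In a mixed CG, a counter over the B\"uchi sets turns it into a parity game with three priorities, which is solvable in polynomial time. In a parity or Streett CG, it is a Streett game, and the check is in co-NP.

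NP-hardness is \cite[Theorem~6.1]{KS26}. For Muller CGs, PSPACE-hardness holds with one agent, by (F4). The same is true for Rabin CGs. Indeed, the complement of a Muller objective with list $F_1,\ldots,F_t$ is the conjunction of the objectives ``the set of colors seen infinitely often is not $F_i$''. Each of them is a disjunction of B\"uchi and co-B\"uchi objectives, hence a Rabin objective.

By padding, it remains to prove $\sig$-hardness for two agents. Given a CNF formula $\psi$ over $X\cup Y$, it is $\sig$-hard to decide whether some assignment $\xi$ to $X$ makes $\psi$ unsatisfiable. From $v_0$, Coverer enters one of two subgraphs, $R$ and $L$. In $R$, she goes through the variables of $X$ cyclically, and for each of them visits a vertex $\ell^R$ for one of its two literals $\ell$. The subgraph $L$ is the usual gadget for Rabin games \cite{EJ88}: Coverer chooses a clause, Disruptor chooses a literal $\ell$ of it and visits $\ell^L$, and this is repeated forever. Two B\"uchi objectives, $R$ and $L$, force one agent into each subgraph. For a literal $\ell$ over $X$, the objective $\alpha_\ell$ is the co-B\"uchi objective $\set{\ell^L,\ell^R}$. For a literal $\ell$ over $Y$, the objective $\alpha_\ell$ is ``if $R\cup\set{\ell^L}$ is visited infinitely often, then so is $\bar\ell^L$'', which every play in $R$ violates. All these objectives are both parity and Streett objectives.

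Suppose that Coverer has a covering strategy. The play in $R$ does not depend on Disruptor. Choose $\xi$ such that this play visits $\ell^R$ infinitely often for every literal $\ell$ true in $\xi$. If $\xi$ extended to a satisfying assignment, Disruptor could always choose true literals. Some true $\ell$ would then be chosen infinitely often, $\bar\ell$ would never be chosen, and both plays would violate $\alpha_\ell$. So $\xi$ makes $\psi$ unsatisfiable.

Conversely, let $\xi$ make $\psi$ unsatisfiable, and let the agent in $R$ follow $\xi$. The agent in $L$ has to satisfy $\alpha_\ell$ for the true literals over $X$ and for all the literals over $Y$. By (F3), it suffices to beat every memoryless strategy, that is, every choice of one literal from each clause. As $\xi$ makes $\psi$ unsatisfiable, such a choice contains a false literal over $X$, or two complementary literals over $Y$. In the first case the agent wins by repeating that clause, and in the second by alternating between the two clauses.
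\end{proof}

\section{The Complexity of the Disruption Problem}

\subsection{Upper bounds}

In general, we can afford to guess a witness.

\begin{thm}\label{nexp upper}
The disruption problem is in NEXPTIME for CGs with limit objectives, and for CGs with reachability or safety objectives.
\end{thm}
\begin{proof}
We guess $\F\subseteq2^\beta$ and check that it is a witness. For $j=1,\ldots,k$, we compute the family of all intersections of $j$ members of $\F$ from the previous such family. This decides in time $2^{O(m)}$ whether $\F$ is $k$-wise intersecting. For limit objectives, the game for $\fail(\rho)\in\F$ is solved in exponential time by (F2), with the vertices as colors. For reachability or safety objectives, we take the product of $G$ with a record of which of the $m$ sets have been visited. The record eventually stops changing, and its final value determines $\fail(\rho)$. We thus get a B\"uchi game with $2^m|V|$ vertices.
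\end{proof}

For monotone objectives there are short certificates. We treat increasing objectives first, and allow a bounded number of co-B\"uchi objectives alongside them. The case of B\"uchi objectives with $q=0$ is in \cite[Theorems~5.3, 5.4, and~6.2]{KS26}.

\begin{thm}\label{increasing}
Consider CGs with at most $q$ co-B\"uchi objectives, in which all the other objectives are increasing. If Disruptor has a disrupting strategy, then she has one with at most $q!$ memory states. The disruption problem is in $\sig$ when $q$ is fixed, and in NP when both $q$ and $k$ are fixed.
\end{thm}
\begin{proof}
Let $\alpha_1,\ldots,\alpha_{q'}$, with $q'\leq q$, be the co-B\"uchi sets, and let $J(X)=\set{j:X\cap\alpha_j\neq\emptyset}$. Let $\F$ be a witness, and let $\W$ consist of the nonempty sets $X$ with $\fail(X)\in\F$. We prove by induction on $|X|$ that $\mu(X)\leq|J(X)|!$. The memory bound then follows from (F1) and Lemma~\ref{witness}.

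The step is immediate if $X$ has no children or $X\notin\W$. Let $Y$ be a child of $X\in\W$, and let
\[
Y'=X\setminus\bigcup_{j\notin J(Y)}\alpha_j .
\]
Then $Y\subseteq Y'\subseteq X$ and $J(Y')=J(Y)$. The other objectives are increasing, so $\fail(Y')\subseteq\fail(Y)$, and hence $Y'\notin\W$. By maximality, $Y=Y'$. It follows that $J(Y)\subsetneq J(X)$, and that for children $Y_1$ and $Y_2$, the inclusion $J(Y_1)\subseteq J(Y_2)$ implies $Y_1\subseteq Y_2$, and so $Y_1=Y_2$. Thus the sets $J(Y)$ are distinct and form an antichain. With $t=|J(X)|$, the LYM inequality \cite{Lub66} states that $\sum_Y|J(Y)|!\,(t-|J(Y)|)!\leq t!$. Therefore $\mu(X)\leq\sum_Y|J(Y)|!\leq t!$.

The algorithm guesses a strategy with $q!$ memory states and builds the reachable part $H$ of its product with $G$. The sets $\Inf(\rho)$ of the consistent plays are exactly the projections of the strongly connected vertex sets of $H$ that contain a cycle. Checking that every $k$ such sets violate a common objective is in co-NP.

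When $k$ is fixed too, the check is polynomial. For every $I\subseteq[q']$, delete from $H$ the vertices that project into $\bigcup_{j\in I}\alpha_j$, and list the projections of the remaining strongly connected components that contain a cycle. Every listed set is $\Inf(\rho)$ for a consistent play $\rho$. Conversely, given a consistent play $\rho$, take $I=[q']\setminus J(\Inf(\rho))$. The component in which $\rho$ eventually stays gives a listed set $X$ with $\fail(X)\subseteq\fail(\rho)$. So it suffices to test the at most $(2^q|H|)^k$ tuples of listed sets.
\end{proof}

For decreasing objectives, a trap is already a certificate. The proof uses the fairness idea of \cite[Lemma~5.8]{KS26}, which is related to the use of randomized memoryless strategies for upward-closed conditions in \cite{CAH04}.

\begin{thm}\label{decreasing}
In a CG with decreasing objectives, Disruptor has a disrupting strategy iff there is a trap $W\ni v_0$ such that $\fail(U_1)\cap\cdots\cap\fail(U_k)\neq\emptyset$ for all sets $U_1,\ldots,U_k$ closed in $W$. Hence the disruption problem for these CGs is in $\sig$.
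\end{thm}
\begin{proof}
Given a witness $\F$, take $W$ from Lemma~\ref{trap}. Every $U$ that is closed in $W$ contains a play $\rho$ with $\fail(\rho)\in\F$. As the objectives are decreasing, $\fail(\rho)\subseteq\fail(U)$. So $\fail(U)\in\F$, and the condition holds.

Conversely, given $W$, let Disruptor keep a counter for each vertex in $V_2\cap W$ and use its successors in $W$ in cyclic order. For every consistent play $\rho$, the set $\Inf(\rho)$ is closed in $W$. So the strategy is disrupting.
\end{proof}

\subsection{Lower bounds}

Our reductions share two devices. The first restricts where the agents may go, and generalizes the objectives that force one agent into each subgraph in \cite{KS26}.

An \emph{assembly} consists of disjoint game graphs, called \emph{components}, and a list of \emph{teams}, each of which is a set of exactly $k$ components. Its game graph has a new initial vertex, from which Coverer moves to the initial vertex of a component. For every nonempty set $A$ of at most $k$ components that is not a team, there is a \emph{marker}: the co-B\"uchi objective consisting of all the vertices of the components in $A$. For a fixed $k$, there are polynomially many markers.

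Vertices may also carry \emph{labels}. Every label is a co-B\"uchi objective, namely the set of vertices that carry it. A play \emph{collects} a label if it visits this set infinitely often. Thus, collecting a label means violating its objective.

\begin{lem}\label{teams}
A strategy in an assembly is disrupting iff for every team, and every choice of one consistent play in each of its components, the chosen plays violate a common objective that is not a marker.
\end{lem}
\begin{proof}
Let $B$ be the set of components used by $k$ plays. If $B$ is not a team, all the plays violate the marker of $B$. If $B$ is a team, then a marker $A$ that they all violate would satisfy $B\subseteq A$ and $|A|\leq k=|B|$. So $A=B$, which is impossible.
\end{proof}

The second device makes Disruptor commit to a table. A \emph{reader} for a nonempty set $Z\subseteq\set{0,1}^r$ is a layered acyclic graph with one source, owned by Coverer, whose maximal paths from the source end in the last layer and are in bijection with $Z$. Following the path of $z$ is called \emph{reading} $z$, and the \emph{output} on $z$ is the set of labels along this path.

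A \emph{menu} is a component with a nonempty set $O$ of \emph{options} and, for each $o\in O$, a separate reader for the same set $Z$. We write $\lambda(z,o)$ for the output of this reader on $z$. The initial vertex of the menu, called its \emph{switch}, is owned by Disruptor and has an edge to the source of each reader. The last layer of the reader of $o$ leads to an unlabeled vertex of Disruptor, from which she moves either back to the source of the same reader or to the switch.

A play in a menu is \emph{stable} if it visits the switch finitely often. It then eventually stays with one option. A word \emph{recurs} in a play if it is read infinitely often. Note that if Coverer always reads $z$ and the play is stable with option $o$, then the play collects exactly $\lambda(z,o)$.

\begin{lem}\label{menu}
For every $\sigma:Z\to O\cup\set{\bot}$, Disruptor has a strategy in the menu such that every consistent play satisfies the following.
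\begin{enumerate}
\item If it is stable, then there is a word $z$ with $\sigma(z)\neq\bot$ such that the play collects all of $\lambda(z,\sigma(z))$.
\item If it is unstable, then two different words recur, or a word $z$ with $\sigma(z)=\bot$ recurs.
\end{enumerate}
\end{lem}
\begin{proof}
After $z$ is read, Disruptor returns directly to the source if $\sigma(z)$ is the current option. Otherwise she goes to the switch and chooses $\sigma(z)$, or any option if $\sigma(z)=\bot$. If the play is stable with option $o$, then $\sigma(z)=o$ for every recurring $z$, which gives~(1). If only one word $z$ recurs and $\sigma(z)\neq\bot$, then the play is stable, which gives~(2).
\end{proof}

For $z\in\set{0,1}^r$, let $\code(z)=\set{(j,z_j):j\in[r]}$ and $\cocode(z)=\set{(j,1-z_j):j\in[r]}$. Then
\[
\code(z)\cap\cocode(z')=\emptyset\quad\text{iff}\quad z=z'.
\]
We use several disjoint copies of one set of labels, and call the copies \emph{spaces}.

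\begin{thm}\label{nexp lower}
The disruption problem for mixed CGs is NEXPTIME-hard for two agents and two B\"uchi objectives, and also for three agents and one B\"uchi objective.
\end{thm}
\begin{proof}
We reduce from the torus tiling problem, which is NEXPTIME-hard \cite[Section~6.1]{BGG97}. The input consists of a set $T$ of tiles, relations $R_1,R_2\subseteq T^2$, a number $n\geq2$ in unary, and tiles $w_0,\ldots,w_{l-1}$ with $l\leq n$. Let $N=2^n$, $e_1=(1,0)$, and $e_2=(0,1)$. A \emph{solution} is a map $\sigma:\mathbb{Z}_N^2\to T$ such that $(\sigma(z),\sigma(z+e_i))\in R_i$ for all $z$ and $i\in\set{1,2}$, and $\sigma(j,0)=w_j$ for all $j<l$.

In the game, an agent reads a position and Disruptor answers with a tile. Some teams compare the answers for adjacent positions, and others punish Disruptor if she does not settle on an answer.

\medskip\noindent\emph{The components.}
Let $e_0=(0,0)$, and let $R_0$ be equality on $T$. We identify a position with a word of $2n$ bits, writing each coordinate from its least significant bit. The \emph{class} of a position is its residue in $\mathbb{Z}_4^2$. For each class $c$ and each $i\in\set{0,1,2}$, the space $(c,i)$ is a copy of $([2n]\times\set{0,1})\cup T$. There are three kinds of components.
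\begin{enumerate}
\item For each class $c$, a menu $M_c$ whose words are the positions of class $c$ and whose options are the tiles. Its output $\lambda_c(z,t)$ consists of
\[
\begin{array}{ll}
\code(z+e_i)\cup\set{t} & \text{in the space }(c,i),\text{ for }i=1,2,\\[2pt]
\cocode(z)\cup\set{t':(t',t)\in R_i} & \text{in the space }(c-e_i,i),\text{ for }i=0,1,2.
\end{array}
\]
Its switch carries all the labels of all the spaces $(c',1)$ and $(c',2)$.
\item For each $j<l$, a sink $I_j$ that carries $\code((j,0))\cup\set{w_j}$ in the space $(c,0)$, where $c$ is the class of $(j,0)$.
\item A component $P$, which is a reader for all the positions, with edges from its last layer back to its source. Its output on $z$ is $\code(z)$ in every space $(c,0)$.
\end{enumerate}
Each reader has $O(n)$ vertices. Indeed, a vertex in layer $j$ stores the $j$-th bit of $z$ and a carry, and these determine the $j$-th bits of $z+e_1$ and $z+e_2$. The class fixes four of the bits, and the tile labels are put on the source.

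The \emph{links} are the pairs $\set{M_c,M_{c+e_i}}$ for $i\in\set{1,2}$, and the pairs $\set{I_j,M_c}$ where $c$ is the class of $(j,0)$. As classes are taken modulo $4$, the outputs of $M_c$ and $M_{c+e_i}$ share only the space $(c,i)$. Therefore:
\begin{description}
\item[(L1)] The sets $\lambda_c(z,t)$ and $\lambda_{c+e_i}(z',t')$ are disjoint iff $z'=z+e_i$ and $(t,t')\notin R_i$.
\item[(L2)] For a link $\set{I_j,M_c}$, the set $\lambda_c(z,t)$ is disjoint from the labels of $I_j$ iff $z=(j,0)$ and $t\neq w_j$.
\end{description}

\noindent\emph{The teams and the B\"uchi objectives.}
For two agents, the teams are the links and the pairs $\set{M_c,P}$. The \emph{parity} of $M_c$ is the sum of the coordinates of $c$ modulo $2$, so linked menus have different parities. For $a\in\set{0,1}$, the B\"uchi set $b_a$ consists of the switches of the menus of parity $a$, all the vertices of the menus of parity $1-a$, and all the sinks $I_j$.

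For three agents, we add two sinks $S$ and $S'$ that carry all the labels. The teams are the links with $S$ added, and the triples $\set{M_c,P,S'}$. The only B\"uchi set consists of $S$ and all the switches.

In both games, the team of a link always covers the B\"uchi objectives, and the team containing $M_c$ and $P$ covers them iff the play in $M_c$ is unstable. By Lemma~\ref{teams}, a strategy is therefore disrupting iff its consistent plays satisfy the following two conditions.
\begin{description}
\item[(D1)] Every two plays in the two components of a link collect a common label.
\item[(D2)] Every unstable play in a menu and every play in $P$ collect a common label.
\end{description}

\noindent\emph{From a solution to a disrupting strategy.}
Let $\sigma$ be a solution, and let Disruptor use in every menu the strategy of Lemma~\ref{menu} for $\sigma$. Consider an unstable play in $M_c$. Two different positions recur in it, so for some $j$ it collects both labels $(j,0)$ and $(j,1)$ of the space $(c,0)$. Every play in $P$, and every sink linked to $M_c$, collects one of these two labels. The unstable play also collects all the labels of the switch, and every play in a menu collects some of them. This proves (D2), and it proves (D1) when one of the plays is unstable. A stable play in $M_c$ collects all of $\lambda_c(z,\sigma(z))$ for some $z$. As $\sigma$ is a solution, the remaining cases of (D1) follow from (L1) and (L2).

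\medskip\noindent\emph{From a disrupting strategy to a solution.}
Fix a disrupting strategy. For a position $z$ of class $c$, let $\rho_z$ be the consistent play in $M_c$ that always reads $z$. In the space $(c,0)$, it collects only $\cocode(z)$ and tiles, and it collects nothing in the spaces $(c',0)$ with $c'\neq c$. So it has no label in common with the play in $P$ that always reads $z$. By (D2), the play $\rho_z$ is stable. Let $\sigma(z)$ be its option. Then $\rho_z$ collects exactly $\lambda_c(z,\sigma(z))$, and (D1), (L1), and (L2) show that $\sigma$ is a solution.
\end{proof}

With reachability or safety objectives, an answer that is given once is already binding, and no switches are needed.

\begin{thm}\label{reach lower}
The disruption problem is NEXPTIME-hard for reachability CGs and for safety CGs, already with two agents.
\end{thm}
\begin{proof}
We modify the previous reduction. The set $\lambda_c(z,t)$ consists of bit labels, which depend only on $z$, and tile labels, which depend only on $t$. Replace $M_c$ by one reader that outputs the bit labels, followed by a vertex at which Disruptor chooses a tile $t$ and moves to a sink that carries the tile labels. We regard these sinks as the last layer. Keep the sinks $I_j$, remove $P$ and the B\"uchi objectives, and let the teams be the links.

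We want a play to violate the objective of a label iff it visits a vertex that carries the label. For safety, we take the set of these vertices. For reachability, note that each component has a layer containing all its vertices that carry the label, and every play in the component visits exactly one vertex of that layer. We choose such a layer in each component, and let the target consist of the vertices in the chosen layers that do not carry the label. The marker of $A$ becomes ``avoid the components in $A$'' or ``reach a component outside $A$'', so Lemma~\ref{teams} still holds.

A strategy for Disruptor is now just a map $\sigma$ from positions to tiles. By (L1) and (L2), it is disrupting iff $\sigma$ is a solution.
\end{proof}

\subsection{The dichotomy}

\begin{thm}\label{dichotomy}
Let $\Gamma$ be a type, and consider the disruption problem for $\Gamma$-CGs.
\begin{enumerate}
\item If all the functions in $\Gamma$ are increasing, the problem is $\sig$-complete, and it is NP-complete for every fixed $k\geq2$.
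\item If all the functions in $\Gamma$ are decreasing, the problem is $\sig$-complete, also for every fixed $k\geq2$.
\item Otherwise, the problem is NEXPTIME-complete, also for every fixed $k\geq2$.
\end{enumerate}
The conclusion of~(3) also holds for mixed, parity, Rabin, Streett, Muller, reachability, and safety CGs.
\end{thm}
\begin{proof}
The upper bounds are Theorems~\ref{nexp upper}, \ref{increasing}, and~\ref{decreasing}.

Suppose that $\varphi$ is not decreasing. Then we can fix all its arguments but one so that the remaining function is the identity. Use the set $V$ for an argument fixed to $1$, the set $\emptyset$ for an argument fixed to $0$, and a set $\alpha$ for the free argument. The resulting limit objective is the B\"uchi objective $\alpha$. In the same way, a function that is not increasing expresses every co-B\"uchi objective.

The functions in $\Gamma$ are not constant. Hence $\Gamma$ expresses B\"uchi objectives in case~(1), co-B\"uchi objectives in case~(2), and both in case~(3). For B\"uchi CGs, disruption is $\sig$-hard, and it is NP-hard with two agents \cite[Theorems~5.10 and~6.2]{KS26}. For co-B\"uchi CGs, it is $\sig$-hard with two agents \cite[Theorem~6.3]{KS26}. For mixed CGs we use Theorem~\ref{nexp lower}. To get a larger fixed $k$, we pad before translating the objectives.

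Each of the parity, Rabin, Streett, and Muller formats expresses both B\"uchi and co-B\"uchi objectives in linear size. For reachability and safety, we use Theorem~\ref{reach lower} and padding.
\end{proof}

\section{Parameterized Complexity of the Disruption Problem}

In this section we return to mixed CGs. We first bound the number of objectives of one kind, and then the total number of objectives.

\subsection{CGs with few objectives of one kind}

The results so far leave one entry of Table~\ref{tab mix} open: two agents and one B\"uchi objective $b$. Here, two plays that both violate $b$ are harmless for Disruptor. So every constraint on her involves a play that satisfies $b$. Each such play that she must concede restricts her ways of violating $b$, and this may force her to concede more plays. The process has a least fixed point, and so there is no need to guess a witness. The argument does not use the form of $b$.

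\begin{thm}\label{exp upper}
The disruption problem is in EXPTIME for CGs with two agents and limit objectives, at most one of which is not decreasing.
\end{thm}
\begin{proof}
Let $b\in\beta$ be such that all the objectives in $\beta'=\beta\setminus\set{b}$ are decreasing, and let $\fail'(\cdot)=\fail(\cdot)\cap\beta'$. Note that $X\subseteq Y$ implies $\fail'(X)\subseteq\fail'(Y)$. For $\Hh\subseteq2^{\beta'}$, let $\Omega(\Hh)$ be the objective
\[
\text{``$\rho$ violates $b$, and $\fail'(\rho)$ intersects every member of $\Hh$''.}
\]
For a trap $W$, let $\Theta_W(\Hh)$ consist of the sets $\fail'(U)$, for all $U$ closed in $W$ such that Disruptor does \emph{not} win $\Omega(\Hh)$ in $G[U]$ from every vertex. Enlarging $\Hh$ shrinks $\Omega(\Hh)$, so $\Theta_W$ is monotone. Let $\Hh_W$ be its least fixed point. We claim that
\begin{quote}
Disruptor has a disrupting strategy iff $\Hh_W$ is $2$-wise intersecting for some trap $W\ni v_0$.
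\end{quote}
There are at most $2^{|V|}$ traps, each fixed point is reached within $2^m$ iterations, and each iteration solves exponentially many games by (F2). So the claim implies the theorem.

For the first direction, let $\F$ be a witness, let $W$ be as in Lemma~\ref{trap}, and let $\Hh=\F\cap2^{\beta'}$. Consider a set $U$ that is closed in $W$ and has $\fail'(U)\notin\Hh$. Let $\rho$ be a play in $G[U]$ with $\fail(\rho)\in\F$. Since $\fail'(\rho)\subseteq\fail'(U)$, we have $\fail'(\rho)\notin\F$, and so $\rho$ violates $b$. Moreover, $\fail(\rho)$ intersects every member of $\Hh$, and no such member contains $b$. So $\rho$ satisfies $\Omega(\Hh)$. By Lemma~\ref{trap}, Disruptor thus wins $\Omega(\Hh)$ in $G[U]$ from every vertex. This shows that $\Theta_W(\Hh)\subseteq\Hh$. Hence $\Hh_W\subseteq\Hh\subseteq\F$, and $\Hh_W$ is $2$-wise intersecting.

For the second direction, suppose that $\Hh=\Hh_W$ is $2$-wise intersecting. We construct a strategy such that every consistent play $\rho$ satisfies
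\begin{equation}\label{alt}
\fail'(\rho)\text{ contains a member of }\Hh,\quad\text{or}\quad\rho\text{ satisfies }\Omega(\Hh).
\end{equation}
Such a strategy is disrupting. Two plays of the first kind violate a common objective by the assumption on $\Hh$, two plays of the second kind both violate $b$, and plays of different kinds violate a common objective by the definition of $\Omega(\Hh)$.

We use the standard cyclic construction for Muller games \cite{Zie98}. Let $Y_1,\ldots,Y_t$ be all the nonempty sets $Y\subseteq W$ such that $\fail'(Y)$ contains no member of $\Hh$. If $t=0$, every strategy that stays in $W$ works. Otherwise, let $U_i$ be the set of vertices of $W$ from which Disruptor cannot force, in $G[W]$, a visit to $W\setminus Y_i$. Then $U_i\subseteq Y_i$, and $U_i$ is either empty or closed in $W$. In the latter case, $\fail'(U_i)\subseteq\fail'(Y_i)$ gives $\fail'(U_i)\notin\Hh=\Theta_W(\Hh)$. So Disruptor wins $\Omega(\Hh)$ in $G[U_i]$ from every vertex.

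Disruptor stays in $W$ and goes through the phases $1,\ldots,t$ cyclically. If phase $i$ starts in $U_i$, she follows a winning strategy for $\Omega(\Hh)$ in $G[U_i]$ for as long as the token stays in $U_i$. Once the token is outside $U_i$, she forces a visit to $W\setminus Y_i$, and the next phase starts one move later. If some phase lasts forever, then the play satisfies $\Omega(\Hh)$. Otherwise, $\Inf(\rho)$ is contained in no $Y_i$. In particular it is not one of the sets $Y_i$, so $\fail'(\rho)$ contains a member of $\Hh$. This proves~\eqref{alt}.
\end{proof}

The fixed point can simulate an exponentially long backward induction.

\begin{thm}\label{exp lower}
The disruption problem for mixed CGs with two agents and one B\"uchi objective is EXPTIME-hard.
\end{thm}
\begin{proof}
We reduce from \emph{countdown games}. Such a game has a finite set of states and transitions $(s,d,s')$, where the duration $d\geq1$ is written in binary. For a state $s$ and an integer $c\geq0$, the configuration $(s,c)$ is \emph{good} if $c=0$, or if there is a duration $d\leq c$ of a transition leaving $s$ such that $(s',c-d)$ is good for every transition $(s,d,s')$. Otherwise it is \emph{bad}. Deciding whether a given configuration $(s_0,c_0)$, with $c_0$ in binary, is good is EXPTIME-complete \cite{JLS08}.

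We may assume that there are no loops, and that two states are joined by at most one transition, counting both directions. To achieve this, record in the state the last transition taken and the number of steps modulo $3$. Choose $n\geq1$ such that $c_0$ and all the durations are below $2^n$, and identify the numbers below $2^n$ with words of $n$ bits.

In the game, an agent reads a configuration, and Disruptor can settle on an option only if the configuration is good. There is a label $\mathit{ok}_s$ for each state $s$. Each transition $\tau$ has its own space, a copy of $[n]\times\set{0,1}$. One more space belongs to a dummy transition $\tau_0$, which enters $s_0$ and leaves no state.

For each state $s$ there is a menu $M_s$. Its words are all the numbers $c<2^n$, and its options are $\mathit{stop}$ and the durations of the transitions leaving $s$. The option $\mathit{stop}$ is \emph{legal} at $c$ if $c=0$, and a duration $d$ is legal at $c$ if $d\leq c$. The output $\lambda_s(c,o)$ consists of:
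\begin{enumerate}
\item the label $\mathit{ok}_s$, if $o$ is legal at $c$;
\item the set $\cocode(c)$ in the space of every transition entering $s$;
\item in the space of every transition $(s,d,s')$, the set $\code((c-d)\bmod2^n)$ if $o=d$, and the whole space otherwise.
\end{enumerate}
A reader needs to store only the current bit and a borrow or a zero flag, so it has $O(n)$ vertices. The switch of $M_s$ carries $\mathit{ok}_s$ and the whole space of every transition leaving $s$. There are two more components. The sink $K$ carries all the labels $\mathit{ok}_s$, and the sink $I$ carries $\code(c_0)$ in the space of $\tau_0$. The B\"uchi set $b$ consists of $K$ and the switches. The teams are $\set{M_s,K}$ for every state $s$, $\set{M_s,M_{s'}}$ for every transition $(s,d,s')$, and $\set{I,M_{s_0}}$. By our assumption, the only labels that occur in both $M_s$ and $M_{s'}$ are those of the transition between them.

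Suppose that Disruptor has a disrupting strategy, and let $\rho_{s,c}$ be the consistent play in $M_s$ that always reads $c$. In the space of a transition entering $s$, this play collects exactly $\cocode(c)$, whether or not it is stable. We prove by induction on $c$ that if $(s,c)$ is bad, then $\rho_{s,c}$ is unstable. Assume that it is stable, with option $o$. Since $K$ satisfies $b$, the team $\set{M_s,K}$ shows that $o$ is legal. As $(s,c)$ is bad, $o$ is a duration $d\leq c$, and there is a transition $\tau=(s,d,s')$ with $(s',c-d)$ bad. By induction, $\rho_{s',c-d}$ is unstable, and so it satisfies $b$. In the space of $\tau$, the two plays collect $\code(c-d)$ and $\cocode(c-d)$. Hence they cover all the objectives, a contradiction. Now, if $(s_0,c_0)$ were bad, then $\rho_{s_0,c_0}$ would satisfy $b$ and have no label in common with $I$. So $(s_0,c_0)$ is good.

Conversely, suppose that $(s_0,c_0)$ is good. If $(s,c)$ is good, let $\sigma_s(c)$ be $\mathit{stop}$ when $c=0$, and otherwise a duration that shows it is good. If $(s,c)$ is bad, let $\sigma_s(c)=\bot$. Disruptor uses in $M_s$ the strategy of Lemma~\ref{menu} for $\sigma_s$. If $(s',c')$ is good, then in every unstable play in $M_{s'}$ some word other than $c'$ recurs. Therefore:
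\begin{description}
\item[(U)] If $(s',c')$ is good, then every unstable play in $M_{s'}$ collects a label of $\code(c')$ in the space of each transition entering $s'$.
\end{description}
We check the teams. Every play in $M_s$ collects $\mathit{ok}_s$, which settles $\set{M_s,K}$. For $\set{I,M_{s_0}}$, either both plays violate $b$, or (U) applies. Finally, consider $\tau=(s,d,s')$, a play $\rho$ in $M_s$, and a play $\rho'$ in $M_{s'}$. The play $\rho'$ collects some label in the space of $\tau$, so we are done if $\rho$ collects the whole space. If it does not, then $\rho$ is stable and collects all of $\lambda_s(c,d)$ for some $c$ with $\sigma_s(c)=d$. Then $(s',c-d)$ is good, and $\rho$ collects $\code(c-d)$ in the space of $\tau$. If $\rho'$ is stable, both plays violate $b$. Otherwise they collect a common label by (U). By Lemma~\ref{teams}, the strategy is disrupting.
\end{proof}

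\begin{thm}\label{mixed}
For every entry of Table~\ref{tab mix}, the corresponding disruption problem for mixed CGs is complete for the class shown.
\end{thm}
\begin{proof}
The upper bounds are Theorem~\ref{increasing} for the first row, Theorem~\ref{decreasing} for the second, Theorem~\ref{exp upper} for the EXPTIME entry, and Theorem~\ref{nexp upper} for the rest. The lower bounds in the first two rows are those of Theorem~\ref{dichotomy}(1) and~(2). The others follow from Theorems~\ref{nexp lower} and~\ref{exp lower}, padding with co-B\"uchi objectives.
\end{proof}

\subsection{CGs with few objectives}

For a fixed $m$, the polynomial algorithm of \cite[Theorem~6.6]{KS26} goes over families of subsets of $\beta$. Only families that are closed under supersets are needed, and we show that the resulting bound cannot be improved. We use the fact that under ETH, $3$-colorability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$ \cite{IPZ01}.

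\begin{thm}\label{eth}
The disruption problem for mixed CGs with $m$ objectives can be solved in time $2^{O(2^m/\sqrt m)}|V|^{O(1)}$. Under ETH, it cannot be solved in time $2^{o(2^m/\sqrt m)}|V|^{O(1)}$, even for two agents, and even if the objectives are all B\"uchi or all co-B\"uchi.
\end{thm}
\begin{proof}
The number of families in $2^\beta$ that are closed under supersets is $2^{(1+o(1))\binom{m}{\lfloor m/2\rfloor}}=2^{O(2^m/\sqrt m)}$ \cite{Kle69}. We enumerate them by deciding on the subsets of $\beta$ in order of decreasing size, where a set may be included only if all its proper supersets are. This search has no dead ends, so it takes time $2^{O(m)}$ per family. We test whether a family is $k$-wise intersecting as in Theorem~\ref{nexp upper}, and solve its game by (F2), with the $m$ sets as colors.

For the lower bound, consider a graph with $n$ vertices and at least one edge. Let $r$ be minimal with $\binom{r}{\lfloor r/2\rfloor}\geq3n$. Assign distinct sets $K(u,a)\subseteq[r]$ of size $\lfloor r/2\rfloor$ to the pairs of a vertex $u$ and a color $a\in[3]$. We build an assembly with labels $[r]$ and two components, which form the only team. In the first, Coverer chooses a vertex $u$, and Disruptor chooses a color $a$ and moves to a sink that carries $K(u,a)$. In the second, Coverer chooses an edge and a color $a$, and Disruptor chooses an endpoint $u$ of the edge and moves to a sink that carries $[r]\setminus K(u,a)$.

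Two sinks from different components have no common label iff they correspond to the same pair $(u,a)$. A strategy for Disruptor defines a coloring in the first component. It is disrupting iff for every edge and every color $a$, the endpoint it chooses is not colored $a$. So a disrupting strategy exists iff the graph is $3$-colorable.

The objectives are co-B\"uchi. Every play ends in a sink, so each of them can also be written as a B\"uchi objective. There are two markers, so $m=r+2$. By the minimality of $r$, we have $\binom{r}{\lfloor r/2\rfloor}<6n$, and so $2^m/\sqrt m=O(n)$. An algorithm with the stated running time would thus decide $3$-colorability in time $2^{o(n)}$.
\end{proof}

\section{Discussion}

The $\sig$ bounds of \cite{KS26} for disruption are explained by monotonicity. When all the objectives are monotone in the same direction, a disrupting strategy has a short certificate. For every other type, two agents are enough to make Disruptor solve an exponentially large constraint system. Coverage is much less sensitive, and stays in PSPACE for all the objectives in Table~\ref{tab types}.

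Our dichotomy concerns disruption only. For coverage with a fixed number of agents, Theorem~\ref{coverage} exhibits three complexity classes, and we have not classified all types $\Gamma$. We have also kept the model of \cite{KS26}, in which Disruptor uses a single strategy and the agents do not communicate. It would be interesting to know whether monotonicity draws the same line in the variant suggested there, in which Disruptor operates several agents of her own.

\end{document}
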